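\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\code}{\mathcal{C}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[Neural codes with four maximal codewords]{Neural codes with four maximal codewords:\\ undecidability and minimal embedding dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code is convex if it records the regions cut out by a family of convex open sets in Euclidean space. Johnston, Shiu, and Spinner proved that a code with at most three maximal codewords is convex exactly when it has no local obstructions, and later work has sought a criterion for four. We prove that no algorithm decides whether a code with four maximal codewords is convex. More precisely, of the 20 possible nerves of four maximal codewords, four give an undecidable problem. For the other 16, of which 15 were settled by Ahmed \emph{et al.}, local obstructions characterize convexity. In contrast, the minimal embedding dimension stays small: for every convex code with $k$ maximal codewords, it is at most $\max\{2,k-1\}$.
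\end{abstract}

\maketitle

\section{Introduction}

A \emph{place cell} is a neuron that is active when an animal is in a particular region, its \emph{receptive field}. The sets of neurons that are active together make up a \emph{neural code}. Receptive fields tend to be convex, and this leads to the problem of recognizing the \emph{convex} codes, those that come from convex open sets~\cite{cruz,curto2017,curto2013}.

A convex code has no local obstructions~\cite{GI}. Johnston, Shiu, and Spinner showed that this condition is also sufficient for codes with at most three maximal codewords~\cite{JSS}. For four maximal codewords it is not~\cite{LSW}, but the counterexample is explained by a second obstruction, called a wheel~\cite{wheels}. Jeffs conjectured that these two obstructions account for all non-convex codes with four maximal codewords~\cite[Conjecture 1.1]{four}. We show that no criterion that an algorithm can check accounts for all of them.

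\begin{thm}\label{thm:main}
Fix $k\ge 4$. No algorithm decides whether a given neural code with exactly $k$ maximal codewords is convex. Moreover, the set of non-convex codes with exactly $k$ maximal codewords is not recursively enumerable.
\end{thm}

Chen, Frick, and Shiu proved that good-cover codes cannot be recognized algorithmically, and asked whether convex codes can~\cite[Question 4.5]{CFS}. Theorem~\ref{thm:main} gives a negative answer with the smallest possible number of maximal codewords. Kunin, Lienkaemper, and Rosen had shown that the problem is $\exists\R$-hard when this number is unrestricted~\cite{KLR}.

Ahmed \emph{et al.}\ sorted the codes with four maximal codewords into 20 classes, according to the nerve of the maximal codewords, and characterized convexity in 15 of them~\cite{four}. We settle the other five, which gives the following dichotomy.

\begin{thm}\label{thm:nerve}
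Let $\mathcal N$ be a simplicial complex with four vertices, and consider the codes whose maximal codewords have nerve $\mathcal N$. If $\mathcal N$ contains all six edges and at least one triangle, and is not the boundary of the tetrahedron, then convexity of these codes is undecidable. Otherwise, such a code is convex if and only if it has no local obstructions.
\end{thm}

The main theorem of~\cite{JSS} also states that convex codes with at most three maximal codewords can be realized in the plane. This half of the theorem does extend.

\begin{thm}\label{thm:dim}
Every convex code with $k$ maximal codewords has minimal embedding dimension at most $\max\{2,k-1\}$.
\end{thm}

Cruz \emph{et al.}\ proved this bound for max-intersection-complete codes~\cite{cruz}, and the general case needs only a short argument. It follows that Theorem~\ref{thm:main}, for $k=4$, holds equally for realizability in $\R^3$. Realizability in $\R^2$ is decidable, by a theorem of Bukh and Jeffs~\cite{BJ}.

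The difficulty in Theorem~\ref{thm:main} is that adding non-maximal codewords preserves convexity~\cite{cruz}. In effect, a code with four maximal codewords prescribes only four points of a realization, and everything else must be forced by omitting codewords. We view the tetrahedron spanned by the four points as a triangle in which the receptive fields grow over time. We force one receptive field to sweep along a parabola, while others color the parabola and compare the colors at parameters $r$ and $r/2$. A coloring that passes all comparisons is a null-homotopy of a given loop, so the word problem for groups reduces to convexity.

Several ingredients have precedents. We use the spherical caps of~\cite{cruz,curto2017}, a variant of the sunflower lemmas of~\cite{sunflower,LSW}, and straightedge constructions in the manner of von Staudt. Monniaux stored data on a parabola to prove an undecidability result about polyhedral program invariants~\cite{monniaux}. Lemma~\ref{lem:stack} is an elementary relative of Kannai's approximation of convex preferences by concave functions~\cite{kannai}.

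Section~\ref{sec:background} collects the definitions and earlier results that we need. The three theorems are proved in Section~\ref{sec:results}, and Section~\ref{sec:discussion} discusses consequences and open questions.

\section{Background}\label{sec:background}

This section fixes our terminology and states the results that we quote.

\subsection{Neural Codes}

\begin{definition}
A \emph{neural code} $\code$ is a set of subsets, called \emph{codewords}, of a finite set of \emph{neurons}. We always assume that $\emptyset\in\code$. Given a set $U_i\subseteq\R^d$ for each neuron $i$, the \emph{codeword at} a point $x\in\R^d$ is $\{i\mid x\in U_i\}$. The sets \emph{realize} $\code$ if $\code$ is the set of codewords at the points of $\R^d$. A code is \emph{convex} if it is realized by convex open sets in some $\R^d$, and the least such $d$ is its \emph{minimal embedding dimension}, $\dim(\code)$.
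\end{definition}

A codeword is \emph{maximal} if it is maximal under inclusion. A code is \emph{max-intersection-complete} if all intersections of its maximal codewords are codewords.

\begin{prop}[{\cite[Theorem 1.2]{cruz}}]\label{prop:mic}
Every max-intersection-complete code is convex.
\end{prop}

We will specify codes by listing containments that their receptive fields must satisfy.

\begin{definition}
A \emph{rule} is an expression $i_1\wedge\dots\wedge i_l\to j_1\vee\dots\vee j_m$, with $l,m\ge1$. The neurons on the left are its \emph{premises}, and those on the right are its \emph{conclusions}. A set of neurons \emph{obeys} the rule if it omits a premise or contains a conclusion. A family of sets $U_i$ \emph{obeys} the rule if the codeword at every point does, that is, if
\[
U_{i_1}\cap\dots\cap U_{i_l}~\subseteq~U_{j_1}\cup\dots\cup U_{j_m}.
\]
\end{definition}

\begin{exmp}
The subsets of $123$ that obey the rules $1\to2\vee3$, $2\to1$, and $3\to1$ form the code $\{\mathbf{123},12,13,\emptyset\}$.
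\end{exmp}

We use two standard geometric facts. First, if $U$ is convex and open, $u\in U$, and $v$ is in the closure of $U$, then $\theta u+(1-\theta)v\in U$ for $0<\theta\le1$. Second, suppose that a projective transformation of the plane sends no point of a given convex set to infinity. Its restriction to that set, which we call a \emph{projective embedding}, is a homeomorphism onto its image and maps segments onto segments.

\subsection{Simplicial Complexes}

The subsets of the codewords of $\code$ form a simplicial complex $\Delta(\code)$, whose facets are the maximal codewords $F_1,\dots,F_k$. The \emph{nerve} of the maximal codewords is the complex on $\{1,\dots,k\}$ whose nonempty faces are the sets $I$ with $\bigcap_{j\in I}F_j\neq\emptyset$. The \emph{link} of a face $\sigma$ of a complex $\Delta$ is
\[
{\rm Lk}_\sigma(\Delta)=\{\omega\mid\omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}.
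\]
It depends only on the facets that contain $\sigma$.

\begin{lem}[{\cite[Lemma 4.7]{curto2017}, \cite[Lemma 3.1]{JSS}}]\label{lem:links}
Let $\sigma$ be a face of $\Delta$ that equals the intersection of the facets containing it.
\begin{enumerate}
\item If there are exactly two such facets, then ${\rm Lk}_\sigma(\Delta)$ is not contractible.
\item If there are exactly three, $F_1,F_2,F_3$, then ${\rm Lk}_\sigma(\Delta)$ is contractible if and only if exactly one of $(F_1\cap F_2)\smallsetminus F_3$, $(F_1\cap F_3)\smallsetminus F_2$, and $(F_2\cap F_3)\smallsetminus F_1$ is empty.
\end{enumerate}
\end{lem}

A complex is \emph{flag} if every set of pairwise adjacent vertices is a face. Novikov~\cite{novikov} and Boone~\cite{boone} constructed finitely presented groups with undecidable word problem. The words that are trivial in such a group are recursively enumerable, so the nontrivial words are not. Triangulating the presentation complex and passing to the barycentric subdivision, which is flag, gives the following form of their theorem.

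\begin{prop}[Novikov--Boone]\label{prop:NB}
There is a finite flag complex in which the set of closed edge paths that are not null-homotopic is not recursively enumerable.
\end{prop}

\subsection{Local Obstructions}

\begin{definition}
A code $\code$ has a \emph{local obstruction} if some nonempty intersection $\sigma$ of maximal codewords is missing from $\code$ and ${\rm Lk}_\sigma(\Delta(\code))$ is not contractible.
\end{definition}

Convex codes have no local obstructions~\cite{curto2017,GI}. The converse is known in the following cases.

\begin{prop}[{\cite[Theorem 1.1]{JSS}, \cite[Theorem 3.1]{four}}]\label{prop:known}
A code with no local obstructions is convex if it has at most three maximal codewords. It is also convex if it has four maximal codewords and their nerve either lacks one of the six edges or contains no triangle.
\end{prop}

The nerves in the second statement are labeled L9--L23 in~\cite{four}.

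\section{Main Results}\label{sec:results}

We first prove Theorem~\ref{thm:dim}, in a form that we need later. We then introduce an undecidable coloring problem, attach a code to each of its instances, and show that the code is convex exactly when the instance is solvable (Propositions~\ref{prop:sound} and~\ref{prop:complete}).

\subsection{Embedding Dimension}

\begin{lem}\label{lem:caps}
Let $\code$ be a code with maximal codewords $F_1,\dots,F_k$. Suppose there are convex open sets $U_i\subseteq\R^d$ such that the codeword at every point belongs to $\code$, and each $F_j$ is the codeword at some point. Then $\code$ has a realization by bounded convex open sets in $\R^m$, where $m=\max\{2,k-1\}$.
\end{lem}

\begin{proof}
Let $\Omega$ be the open unit ball in $\R^m$. Choose affinely independent points $v_1,\dots,v_k\in\partial\Omega$ and an affine map $f:\R^m\to\R^d$ such that the codeword at $f(v_j)$ is $F_j$. As the $U_i$ are open and $F_j$ is maximal, the codeword at $f(x)$ is $F_j$ for all $x$ in some neighborhood of $v_j$.

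For each $\sigma\in\code$, choose $j$ with $\sigma\subseteq F_j$, and a closed half-space $H_\sigma$ such that the cap $\Omega\cap H_\sigma$ is nonempty and lies in that neighborhood. Since $m\ge2$, we can choose the caps to be pairwise disjoint. The sets
\[
\bigl(\Omega\cap f^{-1}(U_i)\bigr)\smallsetminus\bigcup_{\sigma\in\code,\ i\notin\sigma}H_\sigma
\]
are convex and open. Their codeword is $\sigma$ on the cap $\Omega\cap H_\sigma$. At every other point $x\in\Omega$ it is the original codeword at $f(x)$, and outside $\Omega$ it is $\emptyset$. So they realize $\code$.
\end{proof}

Theorem~\ref{thm:dim} follows by applying the lemma to a realization of $\code$. The bound is sharp for $k\ge3$: by Helly's theorem, the code of all proper subsets of $\{1,\dots,k\}$ has no convex realization in $\R^{k-2}$.

\subsection{A Coloring Problem}

\begin{definition}
A \emph{coloring instance} $\inst$ consists of a nonempty finite set $\Sigma$ of \emph{colors} and finitely many \emph{constraints} $q=(a,b,\lambda,J)$. Here $a,b\in\Sigma$, $\lambda\in\{\frac12,1\}$, and $J\subseteq[0,1]$ is a closed interval with rational endpoints, possibly a single point. A \emph{solution} is a family of sets $Z_a$, $a\in\Sigma$, with union $[0,1]$, such that for each constraint
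\[
\text{there is no } r\in J\text{ with }\lambda r\in Z_a\text{ and }r\in Z_b.
\]
The instance is \emph{solvable} if it has a solution by closed sets.
\end{definition}

It is equivalent to ask for a solution by relatively open sets. Indeed, a finite open cover of $[0,1]$ can be shrunk to a closed cover, and by compactness small neighborhoods of the sets in a closed solution still form a solution.

\begin{exmp}
The constraint $(b,b,1,J)$ says that $Z_b$ misses $J$. The instance with two colors $a,b$ and constraints $(a,b,1,[0,1])$, $(b,b,1,\{0\})$, and $(a,a,1,\{1\})$ is not solvable, because $[0,1]$ is connected.
\end{exmp}

Constraints with $\lambda=\frac12$ allow us to pass from connectedness to the fundamental group.

\begin{lem}\label{lem:coloring}
From a finite flag complex $\Delta$ and a closed edge path $w=(w_0,\dots,w_m)$ in $\Delta$, with $m\ge1$, one can compute a coloring instance that is solvable if and only if $w$ is null-homotopic.
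\end{lem}

\begin{proof}
Let $\Sigma$ be the vertex set of $\Delta$, and put $r_i=\frac12+\frac{i}{2m}$. We use the following constraints:
\begin{itemize}
\item $(a,b,\lambda,[0,1])$, for all distinct non-adjacent $a,b$ and both values of $\lambda$;
\item $(b,b,1,[r_{i-1},r_i])$, for $1\le i\le m$ and $b\notin\{w_{i-1},w_i\}$;
\item $(b,b,1,\{r_i\})$, for $0\le i\le m$ and $b\ne w_i$.
\end{itemize}
We describe points of $|\Delta|$ by their barycentric coordinates.

Suppose there is an open solution, and let $f=(f_a)_{a\in\Sigma}$ be a partition of unity subordinate to it. For each $r$, the vertices $a$ with $f_a(r)>0$ or $f_a(r/2)>0$ are pairwise adjacent. As $\Delta$ is flag, $f$ is a path in $|\Delta|$, and $f(r)$ and $f(r/2)$ lie in a common simplex. Let $\ell_r$ be the loop that follows $f$ on $[r/2,r]$ and then returns along the segment from $f(r)$ to $f(r/2)$. These loops depend continuously on $r\in[0,1]$, and $\ell_0$ is constant. The remaining constraints show that $f(r_i)=w_i$ and that $f$ maps $[r_{i-1},r_i]$ into the edge $w_{i-1}w_i$. So $\ell_1$ is homotopic to $w$, and $w$ is null-homotopic.

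Conversely, suppose that $w$ is null-homotopic. Let $\omega:[\frac12,1]\to|\Delta|$ be the piecewise linear path with $\omega(r_i)=w_i$. There is a continuous map $\Theta:\R\times[0,\infty)\to|\Delta|$, of period $1$ in the first variable, such that $\Theta(u,v)=\omega(2^{-u})$ for $u,v\in[0,1]$ and $\Theta$ is constant on $\R\times[2,\infty)$. For $\Lambda\ge1$, define a continuous path $f:[0,1]\to|\Delta|$ by
\[
f(2^{-u})=\Theta(u,u/\Lambda)\quad(u\ge0),\qquad f(0)=\Theta(0,2).
\]
Then $f=\omega$ on $[\frac12,1]$. The map $\Theta$ is uniformly continuous, so by periodicity we can take $\Lambda$ so large that $|f_a(r)-f_a(r/2)|<1/|\Sigma|$ for all $a$ and $r$. The closed sets $Z_a=\{r\mid f_a(r)\ge1/|\Sigma|\}$ cover $[0,1]$. If $\lambda r\in Z_a$ and $r\in Z_b$, then $f_a(r)$ and $f_b(r)$ are both positive, so $a$ and $b$ are equal or adjacent. The remaining constraints hold because $f=\omega$ on $[\frac12,1]$.
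\end{proof}

\subsection{Growing Families}

Our realizations in $\R^3$ will be built from planar sets that grow over time. The planar sets are closed and may be degenerate, so we need a condition under which they can be thickened.

\begin{definition}
Suppose that the neurons are linearly ordered. Sets $X_i\subseteq\R^2$ obey a rule \emph{safely} if, for every point $x$ that lies in the sets of all the premises, there is a conclusion $j$ such that one of the following holds:
\begin{itemize}
\item $x$ is in the interior of $X_j$, or
\item $x\in X_j$ and $j$ comes after all the premises.
\end{itemize}
\end{definition}

For $U\subseteq\R^2\times\R$, write $U(t)=\{x\mid(x,t)\in U\}$. Neighborhoods are always open, and ``increasing'' is meant in the weak sense.

\begin{lem}\label{lem:stack}
For $i=1,\dots,n$ and $s\in[0,1]$, let $X_i(s)\subseteq\R^2$ be nonempty, compact, and convex. Assume that these sets are increasing in $s$, continuous in the Hausdorff metric, and safely obey a given finite list of rules for every $s$. Then for every $\delta>0$ there are convex open sets $U_i\subseteq\R^2\times(0,\infty)$ that obey the rules and satisfy:
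\begin{enumerate}
\item for $0<t\le1$, the set $U_i(t)$ contains $X_i(0)$ and lies in its $\delta$-neighborhood;
\item for all large $t$, the set $U_i(t)$ contains $X_i(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the signed distance
\[
d_i(x,s)=\max_{|u|=1}\ \min_{y\in X_i(s)}\langle u,x-y\rangle.
\]
It is negative in the interior of $X_i(s)$, and elsewhere it is the distance from $x$ to $X_i(s)$. It is continuous, convex in $x$, and decreasing in $s$. Also, $|d_i(x,s)-d_i(x,s')|$ is at most the Hausdorff distance between $X_i(s)$ and $X_i(s')$.

We first choose $\delta/2>\varepsilon_n\ge\dots\ge\varepsilon_1>0$ such that, for every rule and all $(x,s)$,
\begin{equation}\label{eq:slack}
d_i(x,s)\le2\varepsilon_i\text{ for all premises }i\quad\Longrightarrow\quad d_j(x,s)<\varepsilon_j\text{ for some conclusion }j.
\end{equation}
Suppose that $\varepsilon_j$ has been chosen for $j>l$, and consider a rule whose last premise is $l$. Let $O$ be the open set of those $(x,s)\in\R^2\times[0,1]$ for which some conclusion $j$ has either $d_j<0$, or $j>l$ and $d_j<\varepsilon_j$. The sets $\{(x,s)\mid d_i\le2\varepsilon\text{ for all premises }i\}$ are compact and nested. By safety, their intersection over all $\varepsilon>0$ lies in $O$. So they lie in $O$ for all small $\varepsilon$. Taking $\varepsilon_l$ small enough for all such rules, and continuing downward, we obtain~\eqref{eq:slack}.

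Next choose $0=s_0<\dots<s_m=1$ such that $X_i(s_k)$ and $X_i(s_{k+1})$ are within Hausdorff distance $\varepsilon_1/2$, for all $i$ and $k$. Put $Y_{ik}=\{x\mid d_i(x,s_k)<\varepsilon_i\}$. Let $R>0$ be an upper bound for $d_i(x,0)$ over all $i$ and $x\in Y_{im}$, and let $\Lambda>\max\{1,2R/\varepsilon_1\}$. Set $t_0=0$, $t_k=\Lambda^k$ for $1\le k\le m$, and $t_{m+1}=\infty$. Define the convex open sets
\[
U_i=\conv\ \bigcup_{k=0}^m\,Y_{ik}\times(t_k,\infty).
\]
We claim that
\begin{equation}\label{eq:slices}
Y_{ik}\subseteq U_i(t)\subseteq\{x\mid d_i(x,s_k)\le2\varepsilon_i\}\qquad\text{for }t_k<t\le t_{k+1}.
\end{equation}
The first inclusion is clear. For the second, write $(x,t)\in U_i$ as a convex combination of points of the sets $Y_{il}\times(t_l,\infty)$. The points with $l\ge k+2$, if there are any, have total weight at most $t/t_{k+2}\le1/\Lambda$, and they satisfy $d_i(\cdot,s_k)\le R$. The other points satisfy $d_i(\cdot,s_k)\le\varepsilon_i+\varepsilon_1/2$. By convexity, $d_i(x,s_k)\le\varepsilon_i+\varepsilon_1/2+R/\Lambda\le2\varepsilon_i$.

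By~\eqref{eq:slack} and~\eqref{eq:slices}, the $U_i$ obey the rules. Statements (1) and (2) are the cases $k=0$ and $k=m$ of~\eqref{eq:slices}.
\end{proof}

\subsection{Frames and Wires}

We next show how rules can impose coordinates on part of a triangle, starting from its three vertices alone.

Fix a triangle $T\subseteq\R^2$ with vertices $p_1,p_2,p_3$. Let $y_1$ be the midpoint of $[p_1,p_2]$, let $y_2$ be the midpoint of $[y_1,p_2]$, and let $y_i'$ be the midpoint of $[y_i,p_3]$. Put $T'=\conv\{y_1,y_2,p_3\}$. A point is \emph{constructible} if it can be obtained from $y_1,y_2,y_1',y_2',p_3$ by repeating the following step: take two segments with previously obtained endpoints that meet in a single point, and add that point. Let $\Pi=[-20,20]^2$.

\begin{lem}\label{lem:grid}
Given finitely many rational points of $\Pi$, one can compute a projective embedding of $\Pi$ into the interior of $T'$ that sends them to constructible points, together with constructions of these points.
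\end{lem}

\begin{proof}
Give the point of $T'$ with barycentric coordinates $(\alpha_1,\alpha_2,\alpha_3)$ the projective coordinates
\[
\left(\frac{3(\alpha_2-\alpha_1)}{\alpha_1+\alpha_2},\ -5+\frac{6\alpha_3}{\alpha_1+\alpha_2}\right).
\]
Then $y_1,y_2=(\mp3,-5)$ and $y_1',y_2'=(\mp3,1)$, and segments ending at $p_3$ become upward vertical rays.

The segments $[y_1,y_2']$ and $[y_2,y_1']$ meet at $(0,-2)$, and the ray from this point meets $[y_1',y_2']$ at $(0,1)$. The segments $[y_1,(0,1)]$ and $[y_2,y_1']$ meet at $(-1,-1)$, and by symmetry we obtain $(1,-1)$. The rays from these two points meet $[y_1',y_2']$ at $(\pm1,1)$. The segment $[(-1,-1),y_2']$ meets the ray from $(1,-1)$ at $(1,0)$, and by symmetry we obtain $(-1,0)$. The ray from $(0,-2)$ now gives $(0,-1)$ and $(0,0)$. So we have constructed $\Gamma_1$, where $\Gamma_n=\{-n,\dots,n\}^2$.

From a grid $c\,\Gamma_n$ we can construct $\frac c2\,\Gamma_{2n-1}$. Indeed, diagonals give the centers of the cells, and segments between adjacent centers give the midpoints of the interior edges. In particular we obtain $\frac12\Gamma_1$ and $\frac14\Gamma_1$. The segments $[(\frac12,0),(\frac12,\frac12)]$ and $[(1,0),(0,\frac12)]$ meet at $(\frac12,\frac14)$. This point and its images under the symmetries of the square complete the grid $\frac14\Gamma_2$. Iterating, we obtain $2^{-l-2}\Gamma_{2^l+1}$ for all $l\ge0$, and hence every dyadic point of $[-\frac14,\frac14]^2$. Finally, scale $\Pi$ by a common denominator of the given points, and then by a sufficiently large power of $\frac12$.
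\end{proof}

Let $\mathcal G$ be a finite set of convex polygons in $\Pi$ with rational vertices; points and segments are allowed. Apply Lemma~\ref{lem:grid} to their vertices, and identify $\Pi$ with its image in $T'$. From now on, coordinates $(x,y)$ refer to $\Pi$.

The \emph{frame} of $\mathcal G$ is a list of neurons and rules, in which each neuron has a \emph{model set} in $T$. It starts with neurons $P_{p_1},P_{p_2},P_{p_3}$. In general, a neuron $P_G$ has model set $G$, and we write $P_z$ when $G=\{z\}$. To \emph{mark} a polygon $G$ whose vertices already have neurons means to add the neuron $P_G$, if it is not yet present, with a rule $P_z\to P_G$ for each vertex $z$. The frame is built in three stages.
\begin{enumerate}
\item[(F1)] For $z=y_1,y_2,y_1',y_2'$ in turn, let $[u,v]$ be the segment whose midpoint was used to define $z$. Mark $[u,v]$. Add neurons $H_z,H_z',P_z$ with model sets $[u,z],[z,v],\{z\}$, and the rules
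\[
P_u\to H_z,\qquad P_v\to H'_z,\qquad P_{[u,v]}\to H_z\vee H_z',\qquad H_z\wedge H_z'\to P_z.
\]
\item[(F2)] For each new point $z=[u,v]\cap[u',v']$ in the constructions from Lemma~\ref{lem:grid}, mark the two segments. Add the neuron $P_z$ and the rule $P_{[u,v]}\wedge P_{[u',v']}\to P_z$.
\item[(F3)] Mark the polygons in $\mathcal G$.
\end{enumerate}
The model sets obey these rules, and each of them lies in $[p_1,p_2]$ or in $T'$. In every rule, the conclusions are added after the premises.

\begin{lem}\label{lem:frame}
Let $W_i$ be convex, relatively open subsets of $T$ that obey the rules of the frame, with $p_j\in W_{P_{p_j}}$ for $j=1,2,3$. Then there is a projective embedding $\pi:\Pi\to T$ such that $\pi(G)\subseteq W_{P_G}$ for all $G\in\mathcal G$.
\end{lem}

\begin{proof}
Consider a step of (F1), and suppose that $\tilde u\in W_{P_u}$ and $\tilde v\in W_{P_v}$ are distinct. The segment $[\tilde u,\tilde v]$ is covered by $W_{H_z}$ and $W_{H'_z}$, and meets both. By connectedness, these sets share a nonempty relatively open part of the segment. So $W_{P_z}$ contains a point $\tilde z$ strictly between $\tilde u$ and $\tilde v$.

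We thus obtain distinct points $\tilde y_1,\tilde y_2\in[p_1,p_2]$, and points $\tilde y_i'$ strictly between $\tilde y_i$ and $p_3$. A suitable positive diagonal matrix, acting on barycentric coordinates, gives a projective embedding $\pi$ of $T'$ onto $\conv\{\tilde y_1,\tilde y_2,p_3\}$ that fixes $p_3$ and sends $y_i,y_i'$ to $\tilde y_i,\tilde y_i'$. Since $\pi$ preserves segments, induction along (F2) and (F3) shows that $\pi(G)\subseteq W_{P_G}$ for every point or polygon $G$ used in those stages.
\end{proof}

Our second device copies a position on one segment to another segment. Let $\rho$ and $\rho'$ be injective affine maps from $[-1,1]$ into the lines $x=-1$ and $x=1$, respectively, with rational endpoints. Put
\[
c=2\rho'(-1)-\rho(-1),\qquad c'=2\rho'(1)-\rho(1).
\]
For $s\in[-1,1]$ and $u=(s+1)/2$, define $\mu(s)$ by the first equality below. The other two follow by expanding.
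\begin{equation}\label{eq:wire}
\mu(s)=\frac{\rho(s)+(1-u)c}{2-u}=\frac{2(1-u)\rho'(-1)+u\rho(1)}{2-u},\qquad \rho'(s)=\frac{(2-u)\mu(s)+uc'}{2}.
\end{equation}
Thus $\mu$ parametrizes the segment $[\rho'(-1),\rho(1)]$. We write $P_\rho,P_\mu,P_{\rho'}$ for the frame neurons of the three image segments. A \emph{wire} $(i,\rho(s))\rightsquigarrow(j,\rho'(s))$ from neuron $i$ to neuron $j$ consists of two new neurons $D,D'$ and the rules
\[
P_c\to D,\qquad P_{c'}\to D',\qquad i\wedge P_\rho\to D,\qquad D\wedge P_\mu\to D',\qquad D'\wedge P_{\rho'}\to j.
\]
For $v\in[-1,1]$, the wire is \emph{at level} $v$ if the sets assigned to $D$ and $D'$ are
\[
\conv\bigl(\{c\}\cup\rho([-1,v])\bigr)\qquad\text{and}\qquad\conv\bigl(\{c'\}\cup\mu([-1,v])\bigr).
\]
These sets are increasing and continuous in $v$.

\begin{lem}\label{lem:wire}
Assign a convex set $W_l\subseteq\Pi$ to each neuron $l$ in the rules of a wire.
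\begin{enumerate}
\item Suppose that the sets obey the rules and that each $W_{P_G}$ contains $G$. If $\rho(s)\in W_i$, then $\rho'(s)\in W_j$.
\item Suppose that the wire is at level $v$ and that each $W_{P_G}$ equals $G$. If $\rho(s)\notin W_i$ for $s>v$ and $\rho'(s)\in W_j$ for $s\le v$, then the sets obey the rules.
\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:wire}, we have $\mu(s)\in[\rho(s),c]$ and $\rho'(s)\in[\mu(s),c']$. This proves (1).

For (2), note that $c$ is not on the line spanned by the image of $\mu$. Otherwise that line would contain $\rho(-1)$ as well as $\rho(1)$ and $\rho'(-1)$, which is impossible. So $[\rho(s),c]$ meets the line only at $\mu(s)$. As $W_D$ is the union of these segments over $s\le v$, it meets the image of $\mu$ in $\mu([-1,v])\subseteq W_{D'}$. Likewise, $c'$ is not on the line $x=1$, so $W_{D'}$ meets the image of $\rho'$ in $\rho'([-1,v])\subseteq W_j$. The other three rules are immediate.
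\end{proof}

\subsection{The Code of a Coloring Instance}

Let $\gamma(s)=(s,s^2)$ and $Q=[0,1]^2$. For $k=1,2,3$, put $o_k=\gamma(-k)$ and
\begin{equation}\label{eq:h}
h_k(x,y)=\frac{y+kx}{x+k}=x+\frac{y-x^2}{x+k}\qquad(x>-k).
\end{equation}
The level set $h_k=s$ is an open ray from $o_k$. It contains the point $\rho_k(s)$, where
\[
\rho_1(s)=(1,\,2s-1),\qquad\rho_2(s)=(-1,\,s+2),\qquad\rho_3(s)=(1,\,4s-3).
\]
For $s\in[0,1]$ it also contains $\gamma(s)$. Comparing first coordinates, we see that for $s\in[0,1]$,
\begin{equation}\label{eq:between}
\rho_2(s)\text{ lies strictly between }o_2\text{ and }\gamma(s),\qquad\gamma(s)\in[o_k,\rho_k(s)]\quad(k=1,3).
\end{equation}

Now fix a coloring instance $\inst$. We introduce neurons $K$, $L$, $E_1$, $E_2$, $E_3$, a neuron $M_a$ for each color $a$, and neurons $A_q,V_q,B_q$ for each constraint $q$. In the following rules, $q=(a,b,\lambda,J)$ ranges over all constraints.
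\begin{enumerate}
\item[(R1)] $P_{o_2}\to K$, \ $P_{(0,-2)}\to K$, \ $P_{o_3}\to L$, \ $P_{o_1}\to A_q$, \ $P_{o_2}\to V_q$, \ $P_{o_1}\to B_q$.
\item[(R2)] The rules of the following wires, each with its own two new neurons:
\begin{gather*}
(K,\rho_2(s))\rightsquigarrow(L,\rho_3(s)),\qquad(K,\rho_2(s))\rightsquigarrow(A_q,\rho_1(\lambda s)),\\
(V_q,\rho_2(\lambda s))\rightsquigarrow(B_q,\rho_1(s)).
\end{gather*}
\item[(R3)] $P_Q\wedge L\to K\vee\bigvee_{e\in\Sigma}M_e$.
\item[(R4)] $M_a\wedge A_q\to V_q$.
\item[(R5)] $P_{J\times[0,1]}\wedge M_b\wedge B_q\to K$.
\item[(R6)] $P_{(0,0)}\wedge K\to E_3$.
\item[(R7)] $E_1\wedge E_3\to E_2$, \ $E_2\wedge E_3\to E_1$.
\end{enumerate}
Let $\mathcal G$ be the set of polygons $G$ for which $P_G$ appears in these rules. They are rational and lie in $\Pi$. We add the neurons and rules of the frame of $\mathcal G$.

Informally, $K$ is a clock that sweeps along the parabola. Rules (R6) and (R7) make it start before $\gamma(0)$. When it reaches $\gamma(r)$, rule (R3) demands a color for $r$, and rules (R4) and (R5) test the constraints at $r$.

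\begin{definition}\label{def:thecode}
For $j=1,2,3$, let $F_j^0$ be the set of frame neurons whose model set contains $p_j$. Put
\[
F_1=F_1^0\cup\{E_1\},\qquad F_2=F_2^0\cup\{E_2\},\qquad F_3=F_3^0\cup\{E_1,E_2,E_3\},
\]
and let $F_4$ consist of all neurons except $E_1$ and $E_2$. The code $\code(\inst)$ consists of all sets of neurons that obey all the rules and are contained in one of $F_1,F_2,F_3,F_4$.
\end{definition}

This code can be computed from $\inst$, and it contains $\emptyset$.

\begin{lem}\label{lem:maximal}
The maximal codewords of $\code(\inst)$ are $F_1,F_2,F_3,F_4$. Their nerve consists of all six edges and the triangle $124$.
\end{lem}

\begin{proof}
Each $F_j$ obeys (R7), and $F_4$ contains the conclusions of all other rules. For $j\le3$, the set $F_j$ obeys the frame rules because the model sets do. Each rule in (R1)--(R6) has a premise outside $F_j$, since $p_j\notin\Pi$. So all four sets are codewords. They are pairwise incomparable: $P_{p_j}$ belongs only to $F_j$ and $F_4$, the neuron $K$ belongs only to $F_4$, and each of $F_1,F_2,F_3$ contains $E_1$ or $E_2$.

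The only model set that contains two vertices of $T$ is $[p_1,p_2]$. Hence
\[
F_1\cap F_2=\{P_{[p_1,p_2]}\}\subseteq F_4,\qquad F_1\cap F_3=\{E_1\},\qquad F_2\cap F_3=\{E_2\}.
\]
As $P_{p_j}\in F_j\cap F_4$, the nerve is as claimed.
\end{proof}

\subsection{From Realizations to Colorings}

The next lemma will give the clock its starting position. It is a variant of~\cite[Lemma 3.2]{LSW} and of the planar case of Jeffs's sunflower theorem~\cite{sunflower}.

\begin{lem}\label{lem:sunflower}
Let $O_1,O_2,O_3\subseteq\R^2$ be convex open sets that contain $p_3$. If $p_1\in O_1$, $p_2\in O_2$, and $O_1\cap O_3=O_2\cap O_3$, then $T\cap O_3\subseteq O_1$.
\end{lem}

\begin{proof}
Suppose that $z\in T\cap O_3$ is not in $O_1$. Let $z'$ be the first point outside $O_1$ on the segment from $p_3$ to $z$. Then $z'\in T\cap O_3$. The points before $z'$ lie in $O_1\cap O_3\subseteq O_2$, so $z'$ is in the closure of $O_2$. Choose an affine function $\ell$ with $\ell(z')=0$ and $\ell<0$ on $O_1$. For small $\theta>0$, the point $\theta p_2+(1-\theta)z'$ lies in $O_2\cap O_3\subseteq O_1$, and so $\ell(p_2)<0$. Thus $\ell$ is negative at all three vertices of $T$, which contradicts $\ell(z')=0$.
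\end{proof}

\begin{prop}\label{prop:sound}
If $\code(\inst)$ is convex, then $\inst$ is solvable.
\end{prop}

\begin{proof}
Let convex open sets $U_i\subseteq\R^d$ realize $\code(\inst)$, and let $u_j$ be a point with codeword $F_j$. Let $g:\R^2\to\R^d$ be the affine map with $g(p_j)=u_j$ for $j=1,2,3$. Apply Lemma~\ref{lem:frame} to the sets $T\cap g^{-1}(U_i)$ to obtain $\pi:\Pi\to T$. For $t\in[0,1]$, define
\[
W_i(t)=\{z\in\Pi\mid(1-t)\,g(\pi(z))+t\,u_4\in U_i\}.
\]
For each $t$, these sets are convex and obey the rules. For $i\in F_4$ they are increasing in $t$, since $u_4\in U_i$. In particular, $G\subseteq W_{P_G}(t)$ for all $G\in\mathcal G$ and all $t$, so Lemma~\ref{lem:wire}(1) applies at every time.

\smallskip
\emph{Step 1: the clock.} By (R7) and Lemma~\ref{lem:sunflower}, we have $T\cap g^{-1}(U_{E_3})\subseteq g^{-1}(U_{E_1})$. No codeword contains both $K$ and $E_1$. So (R6) implies that
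\begin{equation}\label{eq:start}
\gamma(0)\notin W_K(0).
\end{equation}
Next, let $0\le r'<r\le1$. The point $\gamma(r')$ lies below the chord $[o_2,\gamma(r)]$. It lies above the segment $[(0,-2),\gamma(r)]$, at vertical distance $(r-r')(2/r-r')>0$. So it is in the triangle with vertices $o_2$, $(0,-2)$, and $\gamma(r)$. By (R1),
\begin{equation}\label{eq:monotone}
\gamma(r)\in W_K(t)\quad\Longrightarrow\quad\gamma(r')\in W_K(t).
\end{equation}

Let $\varphi$ be the Minkowski functional of the convex open set $U_K-u_4$, which contains the origin. The function $\psi(r)=\varphi\bigl(g(\pi(\gamma(r)))-u_4\bigr)$ is continuous on $[0,1]$, and $\gamma(r)\in W_K(t)$ exactly when $(1-t)\psi(r)<1$. By~\eqref{eq:start} and~\eqref{eq:monotone}, $\psi\ge1$. Therefore $\tau=1-1/\psi$ is a continuous map from $[0,1]$ to $[0,1)$, and
\begin{equation}\label{eq:tau}
\gamma(r)\in W_K(t)\quad\Longleftrightarrow\quad t>\tau(r).
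\end{equation}
By~\eqref{eq:monotone}, $\tau$ is increasing. At time $t=\tau(r)$ we have $(1-t)\psi(r)=1$, so the point of $\R^d$ that corresponds to $\gamma(r)$ is in the closure of $U_K$. The point that corresponds to $o_2$ is in $U_K$. So~\eqref{eq:between} gives
\begin{equation}\label{eq:signal}
\rho_2(r)\in W_K(\tau(r)).
\end{equation}

\smallskip
\emph{Step 2: the coloring.} For each color $a$, define
\[
Z_a=\{r\in[0,1]\mid\gamma(r)\in W_{M_a}(\tau(r))\}.
\]
These sets are relatively open, because $U_{M_a}$ is open and $\tau$ is continuous. Fix $r\in[0,1]$, and abbreviate $W_i(\tau(r))$ to $W_i$. By~\eqref{eq:signal} and the wire to $L$, we have $\rho_3(r)\in W_L$. Then $\gamma(r)\in W_L$ by (R1) and~\eqref{eq:between}. But $\gamma(r)\notin W_K$ by~\eqref{eq:tau}, so (R3) shows that $r$ lies in some $Z_a$.

\smallskip
\emph{Step 3: the constraints.} Suppose that $q=(a,b,\lambda,J)$ is a constraint with $r\in J$, $\lambda r\in Z_a$, and $r\in Z_b$. We again use (R1) and~\eqref{eq:between} to pass between the parabola and the points $\rho_k(s)$. By~\eqref{eq:signal} and the wire to $A_q$, the set $W_{A_q}$ contains $\rho_1(\lambda r)$, and hence $\gamma(\lambda r)$. Since $\tau(\lambda r)\le\tau(r)$, we also have $\gamma(\lambda r)\in W_{M_a}$. By (R4), the set $W_{V_q}$ contains $\gamma(\lambda r)$, and hence $\rho_2(\lambda r)$. By the wire to $B_q$, the set $W_{B_q}$ contains $\rho_1(r)$, and hence $\gamma(r)$. Now (R5) gives $\gamma(r)\in W_K$, which contradicts~\eqref{eq:tau}.

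So the sets $Z_a$ form an open solution.
\end{proof}

\subsection{From Colorings to Realizations}

\begin{prop}\label{prop:complete}
If $\inst$ is solvable, then $\code(\inst)$ is convex.
\end{prop}

\begin{proof}
Let $(Z_a)$ be a closed solution. We will apply Lemma~\ref{lem:stack} to the neurons in $F_4$ and to all rules except (R7). Order these neurons as follows: the frame neurons, in the order in which they were added; then $K$; then $L$; then the $M_a$; then $A_q,V_q,B_q$ for each $q$ in turn; and finally $E_3$. Insert the neurons $D,D'$ of each wire, in that order, just before the target of the wire. In every rule other than (R3), (R5), and (R7), all conclusions come after all premises. For these rules, obeying is the same as obeying safely.

\smallskip
\emph{Step 1: storing the coloring.} For $r\in[0,1]$, let
\[
\Psi_r=\{z\in Q\mid h_3(z)\le r\le h_2(z)\}.
\]
By~\eqref{eq:h}, this set lies in the region $y\ge x^2$, and its only point on the parabola is $\gamma(r)$. Put
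\[
X_{M_a}=\conv\Bigl(\{(0,1)\}\cup\bigcup_{r\in Z_a}\Psi_r\Bigr).
\]
This is a compact subset of $Q$, since $Z_a$ is closed. It lies in the convex region $y\ge x^2$, of which every point of the parabola is an extreme point. So $X_{M_a}$ meets the parabola exactly in $\gamma(Z_a)$, and~\eqref{eq:h} gives
\begin{equation}\label{eq:memory}
h_2(z)\le h_1(z)\text{ for }z\in X_{M_a},\text{ with equality only if }z\in\gamma(Z_a).
\end{equation}

For a constraint $q=(a,b,\lambda,J)$ and $s\in[-1,1]$, let $v_q(s)$ be the larger of $-1$ and
\[
\max_{z\in X_{M_a}}\left[\frac{h_2(z)}{\lambda}-2\max\Bigl\{0,\ \frac{h_1(z)}{\lambda}-s\Bigr\}\right].
\]
The function $v_q$ is continuous and increasing, and by its definition,
\begin{equation}\label{eq:v1}
z\in X_{M_a}\text{ and }h_1(z)\le\lambda s\quad\Longrightarrow\quad h_2(z)\le\lambda v_q(s).
\end{equation}
The expression in square brackets equals
\[
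s-\Bigl|\frac{h_1(z)}{\lambda}-s\Bigr|-\frac{h_1(z)-h_2(z)}{\lambda}.
\]
So~\eqref{eq:memory} shows that
\begin{equation}\label{eq:v2}
v_q(s)\le s,\qquad\text{and if }v_q(s)=s>-1\text{ then }\lambda s\in Z_a.
\end{equation}

\smallskip
\emph{Step 2: the sweep.} For $v\in[-1,1]$, define the triangle (a segment if $v=-1$)
\[
\Phi_k(v)=\{o_k\}\cup\{(x,y)\mid-k<x\le2,\ -1\le h_k(x,y)\le v\}\subseteq\Pi.
\]
For $s\in[-1,1]$, it contains $\rho_k(s)$ exactly when $s\le v$. On $Q$ we have $h_k\ge0$. So a point $z\in Q$ lies in $\Phi_k(v)$ exactly when $h_k(z)\le v$, and it lies in the interior when $h_k(z)<v$.

For $s\in[-1,1]$, we define \emph{configuration $s$}. Give each frame neuron its model set, give $M_a$ the set $X_{M_a}$, and put
\begin{gather*}
X_K=\Phi_2(s),\qquad X_L=\Phi_3(s),\qquad X_{E_3}=T,\\
X_{A_q}=\Phi_1(\lambda s),\qquad X_{V_q}=\Phi_2(\lambda v_q(s)),\qquad X_{B_q}=\Phi_1(v_q(s)).
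\end{gather*}
Place the wires from $K$ at level $s$, and the wire from $V_q$ at level $v_q(s)$. All these sets are nonempty, compact, and convex, and they are increasing and continuous in $s$.

We check that they obey the rules safely. The frame rules and (R6) are clear. So is (R1), as $h_2(0,-2)=-1$. Lemma~\ref{lem:wire}(2) gives (R2), and~\eqref{eq:v1} gives (R4).

For (R3), let $z\in Q\cap X_L$, so that $0\le h_3(z)\le s$. If $h_2(z)<s$, then $z$ is in the interior of $X_K$. Otherwise $z\in\Psi_s$. Then $z\in X_{M_a}$ for any color $a$ with $s\in Z_a$, and $M_a$ comes after both premises.

For (R5), let $z\in(J\times[0,1])\cap X_{M_b}\cap X_{B_q}$. By~\eqref{eq:memory} and~\eqref{eq:v2},
\[
0\le h_2(z)\le h_1(z)\le v_q(s)\le s.
\]
Suppose that $h_2(z)=s$. Then~\eqref{eq:memory} gives $z=\gamma(s)$ with $s\in Z_b\cap J$, and~\eqref{eq:v2} gives $\lambda s\in Z_a$. This violates the constraint $q$. So $h_2(z)<s$, and $z$ is in the interior of $X_K$.

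\smallskip
\emph{Step 3: the growing family.} To \emph{enlarge} a compact convex set $X$ to a larger one $X'$ means to run through the sets $(1-\theta)X+\theta X'$, for $\theta\in[0,1]$, in the plane of $T$. Our family has four phases.
\begin{enumerate}
\item[(i)] Start from configuration $-1$, except that $X_{E_3}=\{p_3\}$, and enlarge $X_{E_3}$ to $T$. Rule (R6) holds throughout, because $(0,0)\notin\Phi_2(-1)$.
\item[(ii)] Run through the configurations from $s=-1$ to $s=1$.
\item[(iii)] Enlarge $X_K$ to a disk that contains $T$ in its interior. Only rules with premise $K$ could fail. Rule (R6) holds because $X_{E_3}=T$. The rules $K\wedge P_{\rho_2}\to D$ hold because, at level $1$, the set $X_D$ contains the whole image of $\rho_2$.
\item[(iv)] Enlarge all the other sets to $T$, one at a time, from the last neuron to the first. Every rule has a premise other than $K$, so the intersection of its premise sets lies in $T$. Hence (R3) and (R5) hold safely. Every other rule continues to hold, because its conclusion sets equal $T$ before any of its premise sets begins to grow in this phase.
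\end{enumerate}

Write $X_i^0$ for the sets at the start of phase (i), and put $X^0_{E_j}=[p_j,p_3]$ for $j=1,2$. These sets have two properties. First, $F_j=\{i\mid p_j\in X_i^0\}$ for $j=1,2,3$. Second, if $X_i^0$ contains a point of $[p_1,p_3]\cup[p_2,p_3]$ other than a vertex of $T$, then $i$ is $E_1$ or $E_2$, and so $i\in F_3$.

\smallskip
\emph{Step 4: the realization.} By compactness, there is $\delta>0$ such that a subfamily of the $X_i^0$ has a common point whenever the $\delta$-neighborhoods of its members do. Lemma~\ref{lem:stack} gives convex open sets $U_i\subseteq\R^3$, for $i\in F_4$, that obey all rules except (R7). For $j=1,2$, let $U_{E_j}$ be the product of the $\delta$-neighborhood of $[p_j,p_3]$ with the interval $(0,1)$. For $0<t<1$, the set $U_{E_3}(t)$ lies in the $\delta$-neighborhood of $p_3$, and hence in both $U_{E_1}(t)$ and $U_{E_2}(t)$. So (R7) holds too.

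Let $\sigma$ be the codeword at a point $(z,t)$. If $\sigma$ contains neither $E_1$ nor $E_2$, then $\sigma\subseteq F_4$. Otherwise $0<t<1$, and so the sets $X_i^0$ with $i\in\sigma$ have a common point on $[p_1,p_3]\cup[p_2,p_3]$. By the two properties above, $\sigma$ is contained in $F_1$, $F_2$, or $F_3$. In every case $\sigma\in\code(\inst)$.

Finally, the codeword at $(p_j,\frac12)$ contains $F_j$ for $j=1,2,3$, and the codeword at $(p_1,t)$ contains $F_4$ for large $t$. By maximality, these containments are equalities. Lemma~\ref{lem:caps} now shows that $\code(\inst)$ is convex.
\end{proof}

\subsection{Undecidability}

We can now prove the main theorem.

\begin{thm}[Theorem~\ref{thm:main}, restated]
For each $k\ge4$, the set of non-convex codes with exactly $k$ maximal codewords is not recursively enumerable. In particular, convexity of codes with exactly $k$ maximal codewords is undecidable.
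\end{thm}

\begin{proof}
Let $w$ be a closed edge path in the complex of Proposition~\ref{prop:NB}. Compute the instance $\inst$ of Lemma~\ref{lem:coloring}, and then the code $\code(\inst)$. This code has exactly four maximal codewords, by Lemma~\ref{lem:maximal}. By Propositions~\ref{prop:sound} and~\ref{prop:complete}, it is convex if and only if $w$ is null-homotopic. This proves the case $k=4$.

For $k>4$, add $k-4$ new neurons, and make each of them a codeword by itself. Discarding the new sets from a realization of the new code gives a realization of $\code(\inst)$. Conversely, if $\code(\inst)$ is convex, then it has a bounded realization by Lemma~\ref{lem:caps}, and we can add $k-4$ disjoint balls away from it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nerve}]
By Proposition~\ref{prop:known}, we may assume that $\mathcal N$ contains all six edges and at least one triangle. Up to relabeling there are five such complexes: those with exactly one, two, three, or four triangles and no tetrahedron, and the solid tetrahedron.

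The case of one triangle is covered by the codes $\code(\inst)$. For the other undecidable cases, consider three extra frame neurons $N_1,N_2,N_3$, which occur in no rule and have model sets $[p_1,p_3]$, $[p_2,p_3]$, and $T$. In Definition~\ref{def:thecode}, including $N_1$ adds the triangle $134$ to the nerve. Including $N_1$ and $N_2$ adds $134$ and $234$, and including $N_3$ gives the solid tetrahedron. Propositions~\ref{prop:sound} and~\ref{prop:complete} hold for these codes, with the same proofs. The only change is in the second property of the sets $X^0_i$: the neuron $i$ may now be one of the $N_j$, but it still belongs to $F_3$.

It remains to treat the boundary of the tetrahedron. Let $\code$ be a code with this nerve and no local obstructions, and let $\sigma$ be a nonempty intersection of two or more maximal codewords. Then $\sigma$ lies in exactly two or three maximal codewords, and it is their intersection. Suppose that it lies in three, say $F_1,F_2,F_3$. The set $F_1\cap F_2\cap F_4$ is nonempty and disjoint from $F_3$, so $(F_1\cap F_2)\smallsetminus F_3\ne\emptyset$. By symmetry, all three sets in Lemma~\ref{lem:links}(2) are nonempty. In both cases, therefore, the link of $\sigma$ is not contractible, and $\sigma\in\code$. So $\code$ is convex by Proposition~\ref{prop:mic}.
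\end{proof}

\begin{remark}[One missing intersection]
The codes $\code(\inst)$ are as close as possible to being max-intersection-complete. The intersections $\{E_1\}$, $\{E_2\}$, and $F_j\cap F_4$ obey all the rules, so the only missing intersection is the singleton $F_1\cap F_2=F_1\cap F_2\cap F_4$. Adding it makes the code convex, by Proposition~\ref{prop:mic}. The three facets that contain it satisfy the condition in Lemma~\ref{lem:links}(2), which is the Path-of-Facets Condition of~\cite{JSS}. In particular, no code $\code(\inst)$ has a local obstruction.
\end{remark}

\section{Discussion}\label{sec:discussion}

One approach to classifying convex codes has been to increase the number of maximal codewords and to add new obstructions as they are needed. Theorem~\ref{thm:main} shows that the characterization in~\cite{JSS} is the last complete one that this approach can give. Take any family of obstructions to convexity, even an infinite one, for which a single algorithm halts exactly on the codes that have one of them. Then some non-convex code with four maximal codewords has none of them.

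This applies to local obstructions, which are decidable for four maximal codewords, together with the combinatorial wheels of~\cite{wheels}: sprockets, wire wheels, and wheel frames. General wheels are defined by quantifying over all realizations, and we make no claim here about Jeffs's conjecture for that definition. The theorem does show that the conjecture cannot yield an algorithmic test.

Our arguments leave two natural questions. First, Lemmas~\ref{lem:caps} and~\ref{lem:sunflower} and the clock in Proposition~\ref{prop:sound} all depend on the receptive fields being open. Is realizability by closed convex sets also undecidable for four maximal codewords? Second, our codes carry their information in codewords that are not intersections of maximal ones. Is convexity decidable for the minimal codes $\code_{\min}(\Delta)$ of~\cite{curto2017}, which have no such nonempty codewords?

\end{document}
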